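# Exact Step Size Conditions for FedProx and the Unifying Scheme of Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Malekmohammadi, Shaloudegi, Hu and Yu proved that the averaged iterates of `FedProx` converge on convex problems if $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Their necessary conditions are weaker. We give conditions that are both necessary and sufficient, for the last iterate and for step sizes that need not be monotone. Square summability is the exact condition when the users' convex objectives may carry smooth nonconvex perturbations that cancel on average. For convex users with $\nu$-Hölder gradients, the exact exponent is $2+\nu$. It remains 3 for infinitely differentiable users, whereas analytic users only require vanishing, nonsummable steps. We extend the analysis to the unifying scheme of the same authors, with time-varying parameters. This gives exact conditions for `FedRP` and `FedPi`. We also show that vanishing, nonsummable steps of bounded variation make `FedSplit` converge on every convex problem.

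## 1 Introduction

In federated learning (FL), several users minimize the average of their private objectives by alternating local updates with aggregation at a server. Malekmohammadi et al. [1] interpreted `FedProx` [2] and `FedSplit` [3] as operator splitting methods, introduced `FedPi` and `FedRP`, and placed all four in one scheme. Their main convergence theorem, which adapts results of Lions [4] and Passty [5], says that the averaged iterates of `FedProx` reach an exact solution if $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Their examples show only that $\sum_t\eta_t=\infty$ and $\eta_t\to0$ are needed.

Other sufficient conditions are known for related methods. Last-iterate convergence under summability assumptions holds for incremental proximal methods [6] and for prox-penalization [7]. For smooth objectives, incremental methods make an error of order $\eta_t^3$ per round [8, 9], which suggests that summable cubes should suffice. For Douglas–Rachford splitting, [10] requires $\sum_t|\eta_t-\eta|<\infty$ for some $\eta>0$. The works [11, 12] treat general monotone operators by modifying the iteration, again with steps that converge to a positive limit. None of these results characterizes the step sequences that work.

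We obtain such characterizations. Together with $\sum_t\eta_t=\infty$, the following conditions are necessary and sufficient for `FedProx` and `FedRP` to converge on every problem of the given class (Theorem 2):

- $\sum_t\eta_t^2<\infty$, for convex users with smooth perturbations that cancel on average;
- $\sum_t\eta_t^{2+\nu}<\infty$, for convex users with $\nu$-Hölder gradients, $0<\nu\le1$;
- $\sum_t\eta_t^3<\infty$, for convex $C^\infty$ users;
- $\eta_t\to0$, for convex analytic users.

The first statement contains the theorem of [1]. It weakens the convexity assumption, removes the averaging, and adds a converse.

The exponents $2+\nu$ and 3 persist for a large part of the unifying scheme (Theorem 6). More generally, for bounded steps and parameters that avoid the undamped reflection used by `FedSplit`, one scalar recursion decides convergence on smooth problems (Theorem 5). For `FedPi` the resulting condition is $\sum_t\eta_t(\eta_t-\eta_{t-1})^2<\infty$, which allows the steps to vanish or to oscillate forever.

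Our sufficiency proofs use standard quasi-Fejér arguments and the shifted reference points of Mishchenko, Khaled and Richtárik [8]. The main new ingredient is one family of two-user problems in $\mathbb R^3$ that defeats every sequence violating the summability conditions. It draws on the selection of a minimizer by a slowly vanishing term, as in Cabot [13], and on the use of nested polygons in smooth convex counterexamples, as in Bolte and Pauwels [14].

Notation and basic estimates are collected in Sect. 2. In Sect. 3 we build the hard problems and examine the algorithms one by one. Sect. 4 treats the unifying scheme, and Sect. 5 lists the cases left undecided.

## 2 Background

There are $m$ users with objectives $f_i:\mathbb R^d\to\mathbb R$ and weights $\lambda_i>0$ summing to one. The problem is

$$\min_{w\in\mathbb R^d} f(w):=\sum_{i=1}^m\lambda_if_i(w),\tag{1}$$

and its solution set $S$ is always assumed nonempty.

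We equip $\mathbb R^{dm}$ with $\langle\mathsf w,\mathsf z\rangle=\sum_i\lambda_iw_i^\top z_i$ and put $\mathsf f(\mathsf w)=\sum_i\lambda_if_i(w_i)$. Then $\partial\mathsf f$ and the proximal map

$$\mathsf P^\eta_{\mathsf f}\mathsf u=\operatorname*{argmin}_{\mathsf w}\ \mathsf f(\mathsf w)+\tfrac1{2\eta}\|\mathsf w-\mathsf u\|^2$$

act user by user. We identify the subspace $H=\{w_1=\dots=w_m\}$ with $\mathbb R^d$. Its projector is $\mathsf P_H$, its reflector is $\mathsf R_H=2\mathsf P_H-\mathrm{id}$, and $\mathsf w^\perp=\mathsf w-\mathsf P_H\mathsf w$.

With $\mathsf B_t=(1-\beta_t)\mathrm{id}+\beta_t\mathsf P_H$, the unifying scheme of [1] reads

$$\mathsf p_t=\mathsf P_{\mathsf f}^{\eta_t}\mathsf u_t,\qquad \mathsf u_{t+1}=(1-\gamma_t)\mathsf u_t+\gamma_t\mathsf B_t\big((1-\alpha_t)\mathsf u_t+\alpha_t\mathsf p_t\big).\tag{2}$$

The triples $(\alpha,\beta,\gamma)=(1,1,1)$, $(2,1,1)$, $(2,2,1)$ and $(2,2,\frac12)$ give `FedProx`, `FedRP`, `FedSplit` and `FedPi`, respectively.

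A *schedule* is a sequence $(\eta_t,\alpha_t,\beta_t,\gamma_t)_{t\ge0}$ with $\eta_t>0$, $\alpha_t,\beta_t\in[\epsilon,2]$ and $\gamma_t\in[\epsilon,1]$ for some $\epsilon>0$. It is *damped* if $\sup_t\beta_t\gamma_t<2$. The server model and its average are

$$x_t=\mathsf P_H\mathsf u_t,\qquad \bar x_t=\frac{\sum_{l=1}^t\eta_lx_l}{\sum_{l=1}^t\eta_l}.$$

Put $\mathsf q_t=(\mathsf u_t-\mathsf p_t)/\eta_t\in\partial\mathsf f(\mathsf p_t)$, $\tau_t=\alpha_t\gamma_t$, $\rho_t=1-\beta_t\gamma_t$ and $\kappa_t=\tau_t(\beta_t-1)$. Then (2) splits into

$$x_{t+1}=x_t-\tau_t\eta_t\mathsf P_H\mathsf q_t,\qquad \mathsf u_{t+1}^\perp=\rho_t\mathsf u_t^\perp+\kappa_t\eta_t\mathsf q_t^\perp.\tag{3}$$

Here $\epsilon^2\le\tau_t\le2$ and $|\kappa_t|\le2$. A damped schedule has $\sup_t|\rho_t|<1$.

We consider the following classes of problems.

- $\mathcal C_0$: every $f_i$ is convex.
- $\mathcal C_\nu$, $0<\nu\le1$: every $f_i$ is convex with a locally $\nu$-Hölder gradient.
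- $\mathcal C_\infty$: every $f_i$ is convex and $C^\infty$, with bounded derivatives of each positive order.
- $\mathcal A$: every $f_i$ is convex and real analytic.
- $\mathcal N$: $f_i=\tilde f_i+b_i$, where $\tilde f_i$ is convex, $\nabla b_i$ is $L$-Lipschitz for some $L$, and $\sum_i\lambda_ib_i=0$.

The class $\mathcal N$ contains $\mathcal C_0$. Taking $\tilde f_i=f$ shows that it also contains all problems with Lipschitz gradients in which only the average $f$ is convex.

A schedule *solves* a class if $x_t$ converges to a point of $S$ for every problem in the class, with any $d$ and $m$, and for every $\mathsf u_0$. In $\mathcal N$, the proximal map is single-valued and 2-Lipschitz once $\eta_tL\le\frac12$. For larger steps it may be empty or multivalued, and the definition refers to every infinite run of (2).

The result we improve is the following.

**Theorem 1** ([1, Theorem 3]) *If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then on every problem in $\mathcal C_0$ the averages $\bar x_t$ of `FedProx` converge to a point of $S$.*

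We use two standard facts about sequences. The first is in [15, Lemma 5.31], and the second follows by convolution with a geometric sequence.

**Lemma 1** *Let $A_t,D_t,e_t\ge0$.*

1. *If $A_{t+1}\le(1+e_t)A_t-D_t+e_t$ and $\sum_te_t<\infty$, then $A_t$ converges and $\sum_tD_t<\infty$.*
2. *Let $A_{t+1}\le\rho A_t+e_t$ with $0\le\rho<1$. If $(e_t)$ is bounded, tends to zero, or lies in $\ell^q$ for some $q\ge1$, then so does $(A_t)$.*

Expanding the square shows that, for any vectors and any $\alpha\in[0,2]$,

$$\|\mathsf u-\alpha\eta\mathsf q-\mathsf s\|^2\le\|\mathsf u-\mathsf s\|^2-2\alpha\eta\langle\mathsf q,\mathsf u-\eta\mathsf q-\mathsf s\rangle.\tag{4}$$

The difference between the two sides is $\alpha(2-\alpha)\eta^2\|\mathsf q\|^2$.

For a problem in $\mathcal C_0$, fix $x^*\in S$. The sum rule provides $\mathsf a\in\partial\mathsf f(x^*)\cap H^\perp$. Define

$$\mathsf g(\mathsf w)=\mathsf f(\mathsf w)-f(x^*)-\langle\mathsf a,\mathsf w\rangle,\qquad Z=\{\mathsf g=0\}.$$

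Then $\mathsf g$ is convex and nonnegative, and $Z\cap H=S$. Its subgradients are bounded on bounded sets.

**Lemma 2** *Consider a problem in $\mathcal C_\nu$ with $0\le\nu\le1$.*

1. *Let $\mathsf p=\mathsf P^\eta_{\mathsf f}(\tilde{\mathsf u}+\theta\mathsf a)$ and $\zeta=\theta-\eta$. Then $\mathsf p=\mathsf P^\eta_{\mathsf g}(\tilde{\mathsf u}+\zeta\mathsf a)=\tilde{\mathsf u}+\zeta\mathsf a-\eta\mathsf v$ with $\mathsf v\in\partial\mathsf g(\mathsf p)$. For all $\mathsf s$ and all $\alpha\in[0,2]$,*
$$\|\tilde{\mathsf u}-\alpha\eta\mathsf v-\mathsf s\|^2\le\|\tilde{\mathsf u}-\mathsf s\|^2-2\alpha\eta\big[\mathsf g(\mathsf p)-\mathsf g(\mathsf s+\zeta\mathsf a)\big].\tag{5}$$
2. *For $\mathsf s\in Z$ and $\zeta$ in a bounded set, $\mathsf g(\mathsf s+\zeta\mathsf a)\le C|\zeta|^{1+\nu}$ with $C$ independent of $\zeta$.*
3. *Let $\eta_t$ and $\mathsf p_t$ be bounded, with $\mathsf v_t\in\partial\mathsf g(\mathsf p_t)$ and $\eta_t\mathsf g(\mathsf p_t)\to0$. If $\nu>0$ or $\eta_t\to0$, then $\eta_t\mathsf v_t\to0$.*

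*Proof* The formula for $\mathsf p$ follows from $\partial\mathsf g=\partial\mathsf f-\mathsf a$. Since $\tilde{\mathsf u}-\eta\mathsf v-\mathsf s=\mathsf p-(\mathsf s+\zeta\mathsf a)$, inequality (5) follows from (4) and the subgradient inequality.

Part 2 follows from local Lipschitz continuity if $\nu=0$, and from $\nabla\mathsf g(\mathsf s)=0$ if $\nu>0$.

In part 3, $\mathsf v_t$ is bounded, which settles the case $\eta_t\to0$. Suppose $\nu>0$ and the claim fails. Along a subsequence, $\eta_t$ and $\|\mathsf v_t\|$ are then bounded away from zero and $\mathsf p_t\to\mathsf p$. This gives $\mathsf g(\mathsf p)=0$ and $\nabla\mathsf g(\mathsf p)\ne0$, which is impossible. □

## 3 Step Sizes for Federated Splitting

The condition $\sum_t\eta_t=\infty$ is necessary for every class above. Indeed, give all users the objective $\sqrt{1+w^2}$. By (3), $|x_{t+1}-x_t|\le2\eta_t$. If $x_0>2\sum_t\eta_t$, both $x_t$ and $\bar x_t$ stay away from the solution $0$. We use this observation below without further mention.

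### 3.1 Setups for the Hard Problems

The idea is that disagreement between two users pushes the model slowly upward inside the solution set. The upper boundary of that set consists of many almost parallel walls with alternating tilts. The model slides along each wall in turn, and so moves left and right forever.

**The walls**

Let $\psi$ vanish on $(-\infty,0]$, and let $\psi''$ be a $C^\infty$ probability density that is symmetric about $\frac12$ and positive exactly on $(0,1)$. Then $0\le\psi'\le1$, $\psi(z)\ge z-\frac12$, and $\psi(z)>0$ for $z>0$. Given coefficients $c_1=\frac12$ and $c_j\in[0,2^{-j}]$, define on $\mathbb R^2$

$$\phi(\xi)=\psi(\xi_1-1)+\psi(-\xi_1-1)+\psi(2-\xi_2)+\sum_{j\ge1}c_j\,\psi\big(\xi_2-3-4^{-j}(2+(-1)^j\xi_1)\big).$$

This function is nonnegative, convex and $C^\infty$, with bounded derivatives of each positive order. Its zero set $K$ is compact and contains $[-1,1]\times[2,3]$. By convexity, $\|\xi\|\le C(1+\phi(\xi))$ for some $C$.

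The coefficients have *depth* $j$ if $c_j$ is the last nonzero one. In that case the earlier walls are redundant in the description of $K$, and

$$K=\{\xi:|\xi_1|\le1,\ 2\le\xi_2\le3+4^{-j}(2+(-1)^j\xi_1)\}.$$

The unique highest point of this set is $\xi^{(j)}=((-1)^j,z_j)$, where $z_j=3+3\cdot4^{-j}<4$.

**The two users**

Fix $r\in[1,2]$ and $\delta\in(0,\frac12]$. With $\varrho(z)=z+\psi(1-z)\ge\frac12$, let

$$h(z,y)=\begin{cases}\big(\varrho(z)^r+|y|^r\big)^{1/r}-z,&r>1,\\ \tanh z\,\tanh y,&r=1.\end{cases}$$

The two users have equal weights and objectives

$$f_\pm(\xi,y)=\phi(\xi)+\delta h(\xi_2,\pm y)\pm y,\qquad(\xi,y)\in\mathbb R^2\times\mathbb R.\tag{6}$$

For $r>1$, the function $h$ is convex because $\varrho$ is convex and positive. It is nonnegative and vanishes exactly when $z\ge1$ and $y=0$. Thus $S=K\times\{0\}$. The problem lies in $\mathcal C_{r-1}$, and in $\mathcal C_\infty$ if $r=2$.

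For $r=1$, we have $f=\phi$ and $S=K\times\mathbb R$, and the problem lies in $\mathcal N$. We use $r=1$ only with $\beta_t=\gamma_t=1$ and bounded steps, and we then choose $\delta$ so that $\eta_t\delta\operatorname{Lip}(\nabla h)\le\frac12$ for all $t$.

**The iterates**

Start from $\mathsf u_0=0$. By symmetry, the two components of $\mathsf u_t$ are $(\xi_t,\pm y_t)$ and those of $\mathsf p_t$ are $(\hat\xi_t,\pm\hat y_t)$. In particular, $x_t=(\xi_t,0)$. Evaluating the derivatives of $h$ at $(\hat\xi_{t,2},\hat y_t)$, put

$$\omega_t=-\delta\,\partial_zh,\qquad \hat\eta_t=\eta_t(1+\delta\,\partial_yh),\qquad n_t=\nabla\phi(\hat\xi_t)-(0,\omega_t).$$

Since $|\partial_yh|\le1$, we have $\eta_t/2\le\hat\eta_t\le3\eta_t/2$. The scheme becomes

$$\hat\xi_t=\xi_t-\eta_tn_t,\qquad \xi_{t+1}=\xi_t-\tau_t\eta_tn_t,\tag{7}$$

$$\hat y_t=y_t-\hat\eta_t,\qquad y_{t+1}=\rho_ty_t+\kappa_t\hat\eta_t.\tag{8}$$

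Let $\chi(y)=\min\{1,|y|^r\}$. We have $0\le\omega_t\le1$, and there is $c>0$ such that

$$\omega_t\le\chi(\hat y_t)\ \text{ if }\hat\xi_{t,2}\ge1,\qquad \omega_t\ge c\,\chi(\hat y_t)\ \text{ if }1\le\hat\xi_{t,2}\le4.\tag{9}$$

For $r>1$, these bounds follow from

$$-\partial_zh=1-\varrho'(z)\big(1+|y/\varrho(z)|^r\big)^{-(r-1)/r},$$

because $0\le\varrho'\le1$ and $\varrho(z)=z$ for $z\ge1$. For $r=1$, (8) gives $y_t=0$ and $\hat y_t=-\hat\eta_t<0$. Hence $\omega_t=\delta\operatorname{sech}^2(\hat\xi_{t,2})\tanh|\hat y_t|$, and the bounds follow again.

**Lemma 3** *Fix a schedule, $r$ and $\delta$ as above. Suppose that*

$$\sum_t\eta_t\chi(\hat y_t)=\infty\tag{10}$$

*for every choice of the coefficients $c_j$. Then, for some choice, $x_t$ does not converge to a point of $S$. If moreover the schedule is damped and $\eta_t\to0$, then for some choice neither $x_t$ nor $\bar x_t$ converges.*

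*Proof* We first take coefficients of depth $j$ and show that $\xi_t\to\xi^{(j)}$ in each of two situations:

- (A) $\xi_t$ converges to a point of $K$;
- (B) the schedule is damped and $\eta_t\to0$.

By (4), (7) and the convexity of $\phi$,

$$\|\xi_{t+1}-\xi^{(j)}\|^2\le\|\xi_t-\xi^{(j)}\|^2-2\tau_t\eta_tD_t,\qquad D_t:=\phi(\hat\xi_t)+\omega_t(z_j-\hat\xi_{t,2}).\tag{11}$$

In situation (A), $\hat\xi_t-\xi_t=(\xi_{t+1}-\xi_t)/\tau_t\to0$. If the limit is not $\xi^{(j)}$, its second coordinate lies in $[2,z_j)$. By (9), $D_t\ge c'\chi(\hat y_t)$ for some $c'>0$ and all large $t$. Summing (11) contradicts (10).

In situation (B), $n_t$ is bounded, so $\hat\xi_t-\xi_t\to0$ and $\xi_{t+1}-\xi_t\to0$. Also $\hat y_t\to0$, by (8) and Lemma 1. Fix $R>0$. Since $\phi$ is coercive and $\xi^{(j)}$ is the only highest point of $K$, compactness gives $b>0$ such that

$$\|\xi-\xi^{(j)}\|\ge R\quad\Longrightarrow\quad 1\le\xi_2\le z_j-b\ \text{ or }\ \phi(\xi)\ge b.$$

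Let $t$ be large and $\|\hat\xi_t-\xi^{(j)}\|\ge R$. Under the first alternative, $D_t\ge bc\,\chi(\hat y_t)$. Under the second, $D_t\ge b$ if $\hat\xi_{t,2}\le z_j$, and otherwise

$$D_t\ge\phi(\hat\xi_t)-C\chi(\hat y_t)\big(1+\phi(\hat\xi_t)\big)\ge b/2.$$

Hence there is $c'>0$ such that, for large $t$, $D_t\ge c'\chi(\hat y_t)$ whenever $\|\xi_t-\xi^{(j)}\|\ge2R$. By (10) and (11), the distance to $\xi^{(j)}$ then decreases until it is below $2R$. From there, one round cannot take it above $3R$. Since $R$ is arbitrary, $\xi_t\to\xi^{(j)}$.

We now choose the coefficients. For the first assertion, we may assume that (A) holds for every choice of finite depth, since otherwise we are done. For the second assertion, (B) holds. In both cases $\xi_t\to\xi^{(j)}$ for every choice of depth $j$. The weighted averages $\bar\xi_t$ have the same limit, because (10) implies $\sum_t\eta_t=\infty$.

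For fixed $t$, both $\xi_t$ and $\bar\xi_t$ depend continuously on $(c_j)\in\ell^1$. Indeed, a change of size $\Delta$ in $\ell^1$ changes $\nabla\phi$ uniformly by at most $2\Delta$. It therefore changes each proximal map uniformly by at most $4\eta_t\Delta$, and these maps are 2-Lipschitz.

Suppose that positive $c_1,\dots,c_j$ and times $T_1<\dots<T_{j-1}$ have been chosen so that the problem of depth $j$ satisfies

$$(-1)^l\xi_{T_l,1}>\tfrac12\quad\text{and}\quad(-1)^l\bar\xi_{T_l,1}>\tfrac12\tag{12}$$

for all $l<j$. Convergence to $\xi^{(j)}$ gives a later time $T_j$ at which (12) holds for $l=j$. By continuity, these finitely many strict inequalities survive a sufficiently small choice of $c_{j+1}\in(0,2^{-j-1}]$.

This defines all the coefficients. Passing to the limit, (12) holds with $\ge$ for every $l$. Thus neither $\xi_t$ nor $\bar\xi_t$ converges. □

### 3.2 `FedProx` and `FedRP` with Arbitrary Steps

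**Theorem 2** *Let $\beta_t=\gamma_t=1$ and $\alpha_t\in[\epsilon,2]$, and let $(\eta_t)$ be any positive sequence. The schedule solves*

- (a) *$\mathcal N$ iff $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$;*
- (b) *$\mathcal C_\nu$, for $0<\nu\le1$, iff $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^{2+\nu}<\infty$;*
- (c) *$\mathcal C_\infty$ iff $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^3<\infty$;*
- (d) *$\mathcal A$ iff $\sum_t\eta_t=\infty$ and $\eta_t\to0$.*

*If $\eta_t\to0$, all four equivalences also hold with $\bar x_t$ in place of $x_t$.*

*Proof* When $\sum_t\eta_t=\infty$, convergence of $x_t$ implies convergence of $\bar x_t$ to the same limit. Parts (b) and (c) are special cases of Theorem 6, whose proof does not use the present theorem. For (a) and (d), note that $\mathsf u_t=x_t$ for $t\ge1$.

*Necessity in (a) and (d).* We use the example of [1], namely $f_1=\frac12(w+1)^2$ and $f_2=(w-1)^2$ with equal weights. Its solution is $\frac13$. If $x_t\to\frac13$, then $\mathsf P_H\mathsf p_t-x_t=(x_{t+1}-x_t)/\alpha_t\to0$. By nonexpansiveness,

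$$\mathsf P_H\mathsf P_{\mathsf f}^{\eta_t}(\tfrac13)-\tfrac13=-\frac{2\eta_t^2}{3(1+\eta_t)(1+2\eta_t)}\to0,$$

so $\eta_t\to0$.

Now let $\eta_t\to0$ and $\sum_t\eta_t^2=\infty$. In (6) with $r=1$, we have $|\hat y_t|\ge\eta_t/2$, so (10) holds. Lemma 3 gives a problem in $\mathcal N$ on which neither $x_t$ nor $\bar x_t$ converges.

*Sufficiency in (a).* Build $\mathsf a$ and $\mathsf g$ from the convex functions $\tilde f_i$, whose average is $f$. Write $\nabla\mathsf b(\mathsf w)=(\nabla b_i(w_i))_i$. This map is $L$-Lipschitz and sends $H$ into $H^\perp$.

Fix $s\in S$ and consider $t\ge1$ so large that $\eta_tL\le\frac12$. Since $s=\mathsf P_{\mathsf f}^{\eta_t}\big(s+\eta_t(\mathsf a+\nabla\mathsf b(s))\big)$, we have $\|\mathsf p_t-s\|\le2\|x_t-s\|+O(1)$. Moreover, $\mathsf q_t=\mathsf v_t+\mathsf a+\nabla\mathsf b(\mathsf p_t)$ with $\mathsf v_t\in\partial\mathsf g(\mathsf p_t)$. Hence

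$$\begin{aligned}\langle\mathsf q_t,\mathsf p_t-s\rangle&\ge\mathsf g(\mathsf p_t)+\langle\mathsf a+\nabla\mathsf b(\mathsf P_H\mathsf p_t),\mathsf p_t^\perp\rangle-L\|\mathsf p_t^\perp\|\,\|\mathsf p_t-s\|\\&\ge\mathsf g(\mathsf p_t)-C(1+\|x_t-s\|)\|\mathsf p_t^\perp\|.\end{aligned}$$

The vector $x_t-\alpha_t\eta_t\mathsf q_t$ has components $x_{t+1}$ in $H$ and $\alpha_t\mathsf p_t^\perp$ in $H^\perp$. By (4) and Young's inequality,

$$\begin{aligned}\|x_{t+1}-s\|^2&\le\|x_t-s\|^2-2\alpha_t\eta_t\langle\mathsf q_t,\mathsf p_t-s\rangle-\alpha_t^2\|\mathsf p_t^\perp\|^2\\&\le\|x_t-s\|^2-2\alpha_t\eta_t\mathsf g(\mathsf p_t)+C^2\eta_t^2(1+\|x_t-s\|)^2.\end{aligned}$$

By Lemma 1, $\|x_t-s\|$ converges for every $s\in S$, and $\sum_t\eta_t\mathsf g(\mathsf p_t)<\infty$. Thus $\mathsf p_t$ and $\mathsf q_t$ are bounded, $\mathsf p_t-x_t\to0$, and $\liminf_t\mathsf g(\mathsf p_t)=0$. Some cluster point of $x_t$ therefore lies in $S$. Taking it as $s$ proves convergence.

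*Sufficiency in (d).* The argument is modeled on the classical one for subgradient methods with a bounded solution set [16].

An analytic function that is constant on a segment is constant on the whole line. Hence $S=s+V$ for a subspace $V$, where we take $s$ to be the projection of $x_1$ onto $S$. Every subgradient of $\mathsf g$ is orthogonal to $V$, because the corresponding affine minorant is bounded above on $S$. By (3), $x_t-s\perp V$ for all $t\ge1$. We may therefore assume $V\ne\mathbb R^d$.

Write $x_{t+1}=\mathsf T_tx_t$, where $\mathsf T_t=\mathsf P_H((1-\alpha_t)\mathrm{id}+\alpha_t\mathsf P_{\mathsf f}^{\eta_t})$ is nonexpansive. Fix $R>0$ and let

$$\Sigma=\{x\in H:x-s\perp V,\ \|x-s\|=R\}.$$

On this compact set, $\mathsf g$ has a positive minimum and $\mathsf P_{\mathsf f}^{\eta_t}\to\mathrm{id}$ uniformly. Inequality (5) with $\theta=0$ gives $b>0$ such that $\|\mathsf T_tx-s\|\le R-b\eta_t$ for all $x\in\Sigma$ and all large $t$.

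If $\|x_t-s\|\ge R$, compare $x_t$ with the point of $\Sigma$ on the segment $[s,x_t]$. This gives $\|x_{t+1}-s\|\le\|x_t-s\|-b\eta_t$. Otherwise $\|x_{t+1}-s\|\le R+\|\mathsf T_ts-s\|\le2R$ for large $t$. Since $\sum_t\eta_t=\infty$, we get $\limsup_t\|x_t-s\|\le2R$ for every $R>0$. □

**Polynomially decaying steps**

For $\eta_t=(t+1)^{-a}$, the four admissible ranges of $a$ are $(\frac12,1]$, $(\frac1{2+\nu},1]$, $(\frac13,1]$ and $(0,1]$. In particular, with $a=\frac13$ both the iterates and the averages of `FedProx` can oscillate forever, even for two convex, Lipschitz, infinitely differentiable objectives.

### 3.3 `FedSplit` with Steps of Bounded Variation

The convergence result for `FedSplit` quoted in [1] uses a constant step and strict convexity [17]. With vanishing steps, plain convexity is enough.

**Theorem 3** *Suppose $\sum_t|\eta_{t+1}-\eta_t|<\infty$. Then `FedSplit` solves $\mathcal C_0$ iff $\sum_t\eta_t=\infty$ and $\eta_t\to0$. For $0<\nu\le1$, it solves $\mathcal C_\nu$ iff $\sum_t\eta_t=\infty$.*

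*Proof* For sufficiency, put $\tilde{\mathsf u}_t=\mathsf u_t-\eta_t\mathsf a$. Lemma 2 with $\theta=\eta_t$ gives $\mathsf p_t=\mathsf P^{\eta_t}_{\mathsf g}\tilde{\mathsf u}_t=\tilde{\mathsf u}_t-\eta_t\mathsf v_t$. Since $\mathsf R_H\mathsf a=-\mathsf a$,

$$\tilde{\mathsf u}_{t+1}=\mathsf R_H(\tilde{\mathsf u}_t-2\eta_t\mathsf v_t)+(\eta_t-\eta_{t+1})\mathsf a.$$

Let $F=Z\cap\mathsf R_HZ$, which contains $S$. For $\mathsf s\in F$, put $A_t=\|\tilde{\mathsf u}_t-\mathsf R_H^t\mathsf s\|^2$ and $e_t=|\eta_t-\eta_{t+1}|\,\|\mathsf a\|$. By (5) with $\zeta=0$,

$$A_{t+1}\le(1+e_t)\big(A_t-4\eta_t\mathsf g(\mathsf p_t)\big)+e_t+e_t^2.$$

So $A_t$ converges and $\sum_t\eta_t\mathsf g(\mathsf p_t)<\infty$. In particular, $\tilde{\mathsf u}_t$ and $\mathsf p_t$ are bounded, and Lemma 2 gives $\eta_t\mathsf v_t\to0$.

Bounded variation implies $\sum_t\min\{\eta_t,\eta_{t+1}\}=\infty$. Hence there is a subsequence of indices of one parity along which $\mathsf g(\mathsf p_t)+\mathsf g(\mathsf p_{t+1})\to0$ and $\tilde{\mathsf u}_t$ tends to some $\mathsf z$. Along it, $\mathsf p_t\to\mathsf z$ and $\mathsf p_{t+1}\to\mathsf R_H\mathsf z$, so $\mathsf z\in F$.

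Taking $\mathsf s=\mathsf z$ or $\mathsf s=\mathsf R_H\mathsf z$ according to the parity, we obtain $A_t\to0$. Since $Z$ is convex,

$$x_t\to\mathsf P_H\mathsf z=\tfrac12(\mathsf z+\mathsf R_H\mathsf z)\in Z\cap H=S.$$

For necessity on $\mathcal C_0$, suppose $\eta_t\not\to0$. Bounded variation gives $c:=\inf_t\eta_t>0$. Take $f_1=|w|$ and $f_2=0$ with equal weights, and $\mathsf u_0=(c,c)$. Each round sends $(u_1,u_2)$ to $(u_2,-u_1)$, so $x_t$ cycles through $c,0,-c,0$. □

### 3.4 `FedPi` with Bounded Steps

**Theorem 4** *Let $(\eta_t)$ be bounded. Then `FedPi` solves $\mathcal C_1$ iff it solves $\mathcal C_\infty$ iff*

$$\sum_t\eta_t=\infty\quad\text{and}\quad\sum_{t\ge1}\eta_t(\eta_t-\eta_{t-1})^2<\infty.$$

*It solves $\mathcal C_0$ whenever $\sum_t\eta_t=\infty$ and $\sum_{t\ge1}\eta_t|\eta_t-\eta_{t-1}|<\infty$.*

*Proof* Apply Theorem 5 below. Here $\rho_t=0$ and $\kappa_t=1$, so (13) gives $\zeta_t=\eta_{t-1}-\eta_t$ for $t\ge1$. □

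Thus `FedPi` solves all convex problems with any nonincreasing, nonsummable steps. On smooth problems it also accepts $\eta_t=2+\sin(t^{1/3})$, which has no limit and is outside the assumptions of [10–12].

### 3.5 Comparison

Table 1 collects the conditions for the four algorithms.

**Table 1** Conditions required in addition to $\sum_t\eta_t=\infty$

| Algorithm | Steps considered | $\mathcal C_0$ | $\mathcal C_1$ and $\mathcal C_\infty$ |
|---|---|---|---|
| `FedProx`, `FedRP` | arbitrary | $\sum\eta_t^2<\infty$ (sufficient) | $\sum\eta_t^3<\infty$ (exact) |
| `FedSplit` | bounded variation | $\eta_t\to0$ (exact) | none (exact) |
| `FedPi` | bounded | $\sum\eta_t\lvert\eta_t-\eta_{t-1}\rvert<\infty$ (sufficient) | $\sum\eta_t(\eta_t-\eta_{t-1})^2<\infty$ (exact) |

## 4 Unification

The conditions for `FedProx`, `FedRP` and `FedPi` are instances of a single criterion.

### 4.1 A Criterion for All Damped Schedules

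Define the *offsets* $\zeta_t$ of a schedule by

$$\theta_0=0,\qquad\theta_{t+1}=\rho_t\theta_t+\kappa_t\eta_t,\qquad\zeta_t=\theta_t-\eta_t.\tag{13}$$

To interpret them, suppose the users have linear objectives with gradient $\mathsf a\in H^\perp$ and start from a common model. By (3), their proximal points then differ from the server model by exactly $\zeta_t\mathsf a$. We will also need

$$\sigma_t:=\rho_t+\kappa_t=1-\gamma_t+\gamma_t(1-\alpha_t)(1-\beta_t).\tag{14}$$

**Theorem 5** *Let the schedule be damped with bounded steps, and let $0\le\nu\le1$. The schedule solves $\mathcal C_\nu$ if*

$$\sum_t\eta_t=\infty\quad\text{and}\quad\sum_t\eta_t|\zeta_t|^{1+\nu}<\infty.\tag{15}$$

*For $\nu=1$, condition (15) is also necessary, even for solving $\mathcal C_\infty$.*

*Proof* We begin with sufficiency. By Lemma 1, $\theta_t$ and $\zeta_t$ are bounded. Put $\tilde{\mathsf u}_t=\mathsf u_t-\theta_t\mathsf a$ and $\mathsf v_t=\mathsf q_t-\mathsf a$. From (3) and (13),

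$$\tilde{\mathsf u}_{t+1}=(1-\gamma_t)\tilde{\mathsf u}_t+\gamma_t\mathsf B_t(\tilde{\mathsf u}_t-\alpha_t\eta_t\mathsf v_t).$$

The map $\mathsf B_t$ is nonexpansive and fixes each $s\in S$. Lemma 2 and the identity for the squared norm of a convex combination give

$$\|\tilde{\mathsf u}_{t+1}-s\|^2\le\|\tilde{\mathsf u}_t-s\|^2-2\tau_t\eta_t\mathsf g(\mathsf p_t)-(1-\gamma_t)\|\tilde{\mathsf u}_{t+1}-\tilde{\mathsf u}_t\|^2+C\eta_t|\zeta_t|^{1+\nu}.$$

Consequently $\|\tilde{\mathsf u}_t-s\|$ converges for each $s\in S$, and

$$\sum_t\eta_t\mathsf g(\mathsf p_t)<\infty,\qquad\sum_t(1-\gamma_t)\|\tilde{\mathsf u}_{t+1}-\tilde{\mathsf u}_t\|^2<\infty.\tag{16}$$

In particular, $\tilde{\mathsf u}_t$, $\mathsf u_t$ and $\mathsf p_t=\mathsf P^{\eta_t}_{\mathsf g}(\tilde{\mathsf u}_t+\zeta_t\mathsf a)$ are bounded.

*Case 1: $\nu>0$ or $\eta_t\to0$.* Lemma 2 gives $\eta_t\mathsf v_t\to0$. Since $\tilde{\mathsf u}_{t+1}^\perp=\rho_t\tilde{\mathsf u}_t^\perp+\kappa_t\eta_t\mathsf v_t^\perp$, Lemma 1 gives $\tilde{\mathsf u}_t^\perp\to0$.

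By (15) and (16), $\mathsf g(\mathsf p_t)+|\zeta_t|^{1+\nu}\to0$ along a subsequence. Along it, $\mathsf p_t-\tilde{\mathsf u}_t=\zeta_t\mathsf a-\eta_t\mathsf v_t\to0$. So $\tilde{\mathsf u}_t$ has a cluster point $s\in Z\cap H=S$. It follows that $\tilde{\mathsf u}_t\to s$ and $x_t\to s$.

*Case 2: $\nu=0$ and $\eta_t\not\to0$.* Writing

$$\theta_{t+1}=(1-\gamma_t)\theta_t+\gamma_t(1-\beta_t)(\theta_t-\alpha_t\eta_t),$$

we obtain $\theta_{t+1}^2\le\theta_t^2+4\eta_t|\zeta_t|$. Thus $|\theta_t|$ tends to a limit $\theta_\infty$. This limit is positive, because $\eta_t^2\le\eta_t|\zeta_t|+\eta_t|\theta_t|$ and $\eta_t\not\to0$.

Next, $2\eta_t\ge|\theta_{t+1}|-|\rho_t||\theta_t|$ shows that $\liminf_t\eta_t>0$. Hence $\zeta_t\to0$ and $\mathsf g(\mathsf p_t)\to0$, and both $\theta_t$ and $\eta_t$ tend to $\theta_\infty$. Now (13) forces $\sigma_t\to1$. By (14), $\alpha_t,\beta_t\to2$, and damping gives $\limsup_t\gamma_t<1$.

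By (16) and the convergence of $\theta_t$, we have $\mathsf u_{t+1}-\mathsf u_t\to0$. In view of (2), this means $\mathsf R_H(2\mathsf p_t-\mathsf u_t)-\mathsf u_t\to0$. Applying $\mathsf R_H$ yields $\mathsf p_t-x_t\to0$, so every cluster point of $x_t$ lies in $S$. If $s$ and $s'$ are two of them, then

$$\|x_t-s\|^2-\|x_t-s'\|^2=\|\tilde{\mathsf u}_t-s\|^2-\|\tilde{\mathsf u}_t-s'\|^2$$

converges. Its limit equals both $\|s-s'\|^2$ and $-\|s-s'\|^2$, so $s=s'$.

*Necessity for $\nu=1$.* Let $\sum_t\eta_t\zeta_t^2=\infty$, and take (6) with $r=2$ and $\delta=\frac12$. By Lemma 3, it suffices to verify (10).

Suppose (10) fails for some coefficients. By (8), $\hat y_t$ is bounded, so $\sum_t\eta_t\hat y_t^2<\infty$. Since $|\partial_yh|\le2|y|$, we have $|\hat\eta_t-\eta_t|\le\eta_t|\hat y_t|$, and hence $(\hat\eta_t-\eta_t)\in\ell^2$.

Subtracting (13) from (8) and applying Lemma 1 gives $(y_t-\theta_t)\in\ell^2$. Therefore $(\hat y_t-\zeta_t)\in\ell^2$. This implies $\sum_t\eta_t\zeta_t^2<\infty$, a contradiction. □

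### 4.2 The Exponent for Schedules Away from Double Reflection

If $(\alpha_t,\beta_t)$ stays away from $(2,2)$, the criterion depends on the steps alone, and it is exact for every Hölder exponent.

**Theorem 6** *Let the schedule be damped with $\sup_t\min\{\alpha_t,\beta_t\}<2$, and let $(\eta_t)$ be any positive sequence. For $0<\nu\le1$, the schedule solves $\mathcal C_\nu$ iff*

$$\sum_t\eta_t=\infty\quad\text{and}\quad\sum_t\eta_t^{2+\nu}<\infty.\tag{17}$$

*It solves $\mathcal C_\infty$ iff (17) holds with $\nu=1$. If $\eta_t\to0$, these equivalences also hold for $\bar x_t$. With $\nu=0$, condition (17) is sufficient for solving $\mathcal C_0$.*

*Proof* If $(\eta_t)\in\ell^{2+\nu}$, Lemma 1 shows that $(\theta_t)$ and $(\zeta_t)$ lie in $\ell^{2+\nu}$. Hölder's inequality gives $\sum_t\eta_t|\zeta_t|^{1+\nu}<\infty$. Sufficiency now follows from Theorem 5.

Conversely, let $\nu>0$ and $(\eta_t)\notin\ell^{2+\nu}$. Take (6) with $r=1+\nu$ and $\delta=\frac12$. All remaining claims follow from Lemma 3 once (10) is verified.

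Suppose (10) fails for some coefficients, and put $\mu_t=\min\{\hat\eta_t,|\hat y_t|\}$. Then

$$\sum_t\mu_t\chi(\mu_t)\le\tfrac32\sum_t\eta_t\chi(\hat y_t)<\infty,$$

so $(\mu_t)\in\ell^{2+\nu}$. The recursion (8) can be written in two ways:

$$y_{t+1}=\rho_ty_t+\kappa_t\hat\eta_t=\sigma_ty_t-\kappa_t\hat y_t.$$

The assumptions give $\sup_t|(1-\alpha_t)(1-\beta_t)|<1$. By (14) and damping, $\bar\rho:=\sup_t\max\{|\rho_t|,|\sigma_t|\}<1$. Using the first form when $\mu_t=\hat\eta_t$ and the second otherwise, we get

$$|y_{t+1}|\le\bar\rho\,|y_t|+2\mu_t.$$

By Lemma 1, $(y_t)\in\ell^{2+\nu}$. Finally, $\hat\eta_t=y_t-\hat y_t$ implies $\eta_t/2\le\hat\eta_t\le|y_t|+\mu_t$. Hence $(\eta_t)\in\ell^{2+\nu}$, a contradiction. □

## 5 Conclusions

We replaced the sufficient step size condition for `FedProx` by exact conditions on four types of problem classes, for the last iterate and without monotonicity of the steps. Smoothness raises the summability exponent from 2 to 3, further derivatives do not raise it, and analyticity reduces the requirement to $\eta_t\to0$. For damped schedules with bounded steps, the offsets (13) decide convergence on smooth convex problems throughout the unifying scheme.

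Some cases are not decided here. For `FedProx` on $\mathcal C_0$, Theorem 2 shows that the exponent 2 cannot be increased, since $\sum_t\eta_t^{2+\nu}<\infty$ is necessary for every $\nu>0$. It does not classify the sequences that satisfy all these conditions without being square summable. We also give no exact condition for `FedPi` when $\nu<1$, or for `FedSplit` with steps of unbounded variation. All our results assume full participation and exact proximal updates.

## References

1. Malekmohammadi S, Shaloudegi K, Hu Z, Yu Y. A unifying framework for federated learning. In: Razavi-Far R et al (eds) Federated and transfer learning. Springer. doi:10.1007/978-3-031-11748-0_5
2. Li T, Sahu AK, Zaheer M, Sanjabi M, Talwalkar A, Smith V (2020) Federated optimization in heterogeneous networks. Proc Mach Learn Syst 2
3. Pathak R, Wainwright MJ (2020) FedSplit: an algorithmic framework for fast federated optimization. In: NeurIPS
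4. Lions P-L (1978) Une méthode itérative de résolution d'une inéquation variationnelle. Isr J Math 31:204–208
5. Passty GB (1979) Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J Math Anal Appl 72:383–390
6. Bertsekas DP (2011) Incremental proximal methods for large scale convex optimization. Math Program 129:163–195
7. Attouch H, Czarnecki M-O, Peypouquet J (2011) Prox-penalization and splitting methods for constrained variational problems. SIAM J Optim 21:149–173
8. Mishchenko K, Khaled A, Richtárik P (2020) Random reshuffling: simple analysis with vast improvements. In: NeurIPS. arXiv:2006.05988
9. Cai X, Diakonikolas J (2024) Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873
10. Liang J, Fadili J, Peyré G (2016) Local convergence properties of Douglas–Rachford and ADMM. arXiv:1606.02116
11. Lorenz DA, Tran-Dinh Q (2018) Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence. arXiv:1801.03765
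12. Atenas F, Bauschke HH, Dao MN, Tam MK (2025) Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428
13. Cabot A (2005) Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. SIAM J Optim 15:555–572
14. Bolte J, Pauwels E (2020) Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999
15. Bauschke HH, Combettes PL (2017) Convex analysis and monotone operator theory in Hilbert spaces, 2nd edn. Springer
16. Shor NZ (1985) Minimization methods for non-differentiable functions. Springer
17. Lions P-L, Mercier B (1979) Splitting algorithms for the sum of two nonlinear operators. SIAM J Numer Anal 16:964–979
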